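\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\mathbb E}

\title{A Root-Logarithmic Backlog Law for Cloud Scheduling\\ under Leaky-Bucket Attacks with Unknown Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a centrally scheduled, preemptive cloud in which malicious jobs can be recognized only by a costly scan. Genuine and malicious jobs are injected by an adversary who obeys leaky-bucket constraints with burstiness $b$ and with fixed but unknown rates. Under the best scanning strategy, these rates load the cloud to at most a fraction $1-\ep$ of its capacity. We give a deterministic algorithm that is told nothing about the traffic and keeps the backlog below $(b+M)(\log\frac1\ep)^{1/2+o(1)}$, up to a factor polynomial in the number of job types and the largest job length. Here $M$ is the largest number of virtual machines of one type that can run together. MaxWeight-type scheduling can need backlog $\Omega(b/\ep)$. The exponent $1/2$ is optimal in the worst case over clouds. For every even number $J\ge4$ of job types and all small $\ep$, there is a cloud on which, for large $b$, every randomized algorithm that is not told the rates needs backlog $b(\log\frac1\ep)^{1/2-1/J-o(1)}$. With known rates, the backlog need not depend on $\ep$ at all.
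\end{abstract}

\section{Introduction}

A cloud that receives both genuine and malicious requests must decide which jobs to scan and which virtual machines (VMs) to run. A scan consumes resources, but it may save the cost of executing a useless job. Abdulazeez, Garncarek, Kowalski and Wong~\cite{AGKW} modeled this trade-off, described the resulting capacity region, and proposed the algorithm RobustMaxWork. Their algorithm is given the arrival rates, and its analysis assumes independent, identically distributed arrivals. An attacker need not announce its rates or behave randomly. In their discussion of unknown rates, they leave adversarial arrivals as an open problem.

We consider this problem under the standard leaky-bucket restriction on the adversary. Since an operator has to provision buffers, we ask for more than stability: \emph{how much backlog is unavoidable when the traffic is unknown and only a fraction $\ep$ of the capacity is spare?}

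If the rates are known, a fixed scanning strategy and a fixed division of resources give a bound independent of $\ep$. MaxWeight does not use the rates, but its backlog can grow like $1/\ep$. We show that the optimal worst-case growth without knowledge of the rates is $(\log\frac1\ep)^{1/2\pm o(1)}$. The exponent is the same whether or not the scanning strategy must also be learned.

Section~\ref{sec:model} gives the model. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

The model of~\cite{AGKW} extends the cloud model of Maguluri, Srikant and Ying~\cite{MSY}, and RobustMaxWork generalizes MaxWeight~\cite{TE}. Leaky-bucket inputs come from network calculus~\cite{Cruz} and adversarial queueing~\cite{BKRSW}. MaxWeight has been analyzed under adversarial inputs in~\cite{Neely,LJA}. The usual drift arguments give bounds polynomial in $1/\ep$.

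Bounds without $\ep$ are known when the constant may depend on the system. The closest result is due to Sharifnassab, Tsitsiklis and Golestani~\cite{STG}. They bound the distance between MaxWeight and its fluid trajectory in terms of the two-sided deviation of the arrivals from a fixed rate, with a network-dependent constant. Chrobak et al.~\cite{Chrobak} obtain graph-dependent competitive ratios for buffer minimization with conflicts. We seek bounds that are uniform over all sets of feasible configurations, and our lower bounds use clouds that depend on $\ep$.

Reserving service for known rates is classical~\cite{CCH}. Learning the rates has been studied for stochastic arrivals~\cite{RateLearning}, and deducing rate bounds from past intervals appears in dynamic bandwidth allocation~\cite{BMS}. One step of our algorithm minimizes the full quadratic drift, as in the LyapOpt policy of Liu, Tan and Xu~\cite{LTX}, who prove finite-time minimax bounds for stochastic queues. Costly inspection has been studied for other objectives, such as classification capacity~\cite{MX} and completion time~\cite{DEMM,Rozhon}. We also use the standard ideas of optimistic estimates, doubling and Carath\'eodory rounding. We are not aware of an earlier determination of the uniform dependence on $\ep$ for unknown leaky-bucket rates, even without malicious jobs.

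\subsection{Our Contributions}

All results concern centralized preemptive scheduling of leaky-bucket inputs.
\begin{itemize}
\item We give a deterministic algorithm, LearnWork, that knows neither the rates, nor $b$, nor $\ep$. Its backlog bound is linear in $b$ and grows as $\sqrt{\log(1/\ep)}\,(\log\log(1/\ep))^3$ (Theorem~\ref{th:main}).
\item We prove that no bound with a smaller power of $\log(1/\ep)$ holds for all clouds. This is so even for randomized algorithms that know $b$ and $\ep$, and even if the constant may depend arbitrarily on the number $J$ of job types (Theorem~\ref{th:lower}).
\item For unit jobs, $J\ge\log\log(1/\ep)$ and large $b$, with $b$ and $\ep$ known, we determine the optimal worst-case backlog in all three parameters. It is $Jb\sqrt{\log(1/\ep)}$, up to factors polynomial in $\log J$ and $\log\log(1/\ep)$ (Theorems~\ref{th:streams} and~\ref{th:lower}).
\item We show that RobustMaxWork can need backlog $\Omega(b/\ep)$ with two job types, although it is given the rates (Theorem~\ref{th:mw}).
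\end{itemize}

\section{Model}\label{sec:model}

We use the centralized model of~\cite{AGKW}, with adversarial arrivals in place of random ones.

\textbf{Servers and configurations.} There are $J$ job types, each with its own resource demands. A configuration $N\in\mathbb Z_+^J$ is feasible if the servers can run $N_j$ VMs of type $j$, for all $j$ at once. The set $\cS$ of feasible configurations is finite, closed downwards, and contains the unit vectors. Its convex hull is $\co(\cS)$. The largest entry of any feasible configuration is $M$.

\textbf{Jobs and scanning.} A job has a visible type and one of $I$ visible integer lengths, the largest of which is $L$. A \emph{class} $c$ consists of a type and a length $L_c$, so there are $C=IJ$ classes. Each job is genuine or malicious, and only a scan reveals which. A scan occupies a VM of the job's type for one slot. A job found to be malicious is discarded. Every other job must be executed for its full length.

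\textbf{Scheduler.} In each slot the scheduler sees the new arrivals, chooses a configuration, and assigns distinct jobs to its VMs. Jobs may be preempted.

\textbf{Adversary.} An input is \emph{$(\lambda,\kappa,b)$-bounded} if, for all $k$ and $c$, any $k$ consecutive slots contain at most $\lambda_ck+b$ genuine and at most $\kappa_ck+b$ malicious arrivals of class $c$. Rates count jobs here, whereas in~\cite{AGKW} they count lengths. The adversary may adapt to the algorithm and may send less than it is allowed to.

\textbf{Slack.} Without and with scanning, class $c$ requires work at the rates
\[
r_c(0)=L_c(\lambda_c+\kappa_c),\qquad r_c(1)=\lambda_c+\kappa_c+L_c\lambda_c .
\]
Let $a_j$ be the sum of $\min\{r_c(0),r_c(1)\}$ over the classes of type $j$. The input has \emph{slack} $\ep$ if $a\in(1-\ep)\co(\cS)$. This is the capacity condition of~\cite{AGKW} under the optimal scanning vector.

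\textbf{Backlog.} The backlog is the total remaining length of the jobs in the system at the end of a slot.

\textbf{Notation.}
\begin{itemize}
\item Logarithms are binary, and $x^+=\max\{x,0\}$.
\item For a set $H$ of slots, $f(H)=\sum_{t\in H}f(t)$.
\item Inequalities between vectors hold coordinatewise.
\end{itemize}

\section{Main Algorithm}\label{sec:alg}

The algorithm has three layers. ReserveWork schedules work of known size. ScanWork chooses what to scan and supplies ReserveWork with its input. LearnWork guesses $b$ and $\ep$.

\subsection{Scheduling known work}

Consider $d$ \emph{streams}, each consisting of jobs of a single type that need a known amount of work, at most $L$ per job. Let $A_i(t)$ be the work entering stream $i$ in slot $t$. Let $P$ be the set of vectors in $\mathbb R_+^d$ whose sums by type lie in $\co(\cS)$. This set is convex and closed downwards.

ReserveWork has parameters $\beta$ and $\ep\in(0,1/2]$, and an initial vector $\ell^0\ge0$. Put
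\[
\Lambda=\log\frac{2d}{\ep},\qquad F=2d\Lambda,\qquad \gamma=1-\frac dF,\qquad B=5000\,d\beta\sqrt{\Lambda\log F}.
\]
Then $\Lambda\ge2$, $\gamma\ge1/2$ and $2\le\log F\le2\Lambda$.

Stream $i$ has a reserved rate $\ell_i$, initially $\ell_i^0$, and counters $X_i,Y_i,W_i$, initially zero. When the reservation proves too small, the excess is cut off as a \emph{batch} and the reservation is raised. A batch is either cleared by a small share of the spare capacity, or released gradually to a MaxWeight-type rule that controls the rest of the spare capacity.

\medskip\noindent\textbf{Algorithm 1: ReserveWork, slot $t$.}
\begin{enumerate}
\item Let $Z=\{z\ge0:\ell+z\in P\}$ and $s_i=\max\{z_i:z\in Z\}$.
\item For every $i$, set $X_i\gets(X_i+A_i(t)-\ell_i)^+$ and $Y_i\gets(Y_i-s_i/F)^+$.
\item Let $e_i$ be the sum of the installments of stream $i$ due in this slot. Let $z$ be the point of $\gamma Z$ closest to $W+e$ in Euclidean distance. Set $W\gets W+e-z$.
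\item Round the rates $\mu=\ell+s/F+z$ to numbers of VMs by Lemma~\ref{lem:round} below. Each stream uses its VMs for its oldest jobs.
\item For every $i$ with $X_i\ge3\beta$, cut a batch of size $X_i-\beta$ and set $X_i\gets\beta$. The \emph{span} $\tau$ of the batch is the number of slots since the previous cut in this stream, or since the start. Set $\ell_i\gets\ell_i+\beta/\tau$. If $Y_i=0$, add the batch to $Y_i$. Otherwise \emph{release} it in $\tau$ equal installments, due in slots $t+1,\dots,t+\tau$.
\end{enumerate}

Batches and counters are only numbers. They do not affect the order in which jobs are served.

\subsection{Choosing what to scan}

The work needed by a scanned job becomes known only after the job has waited for its scan. Passing it on immediately could create bursts as large as the backlog itself. ScanWork therefore replays the arrivals at no more than their original speed.

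ScanWork$(b,\ep)$ uses $d=3C$ streams and $\beta=2Lb+(d+L)M$. It maintains a scanning vector $\alpha\in\{0,1\}^C$, initially zero. Each class $c$ has three streams.
\begin{itemize}
\item The \emph{entry} stream gives each job its first slot. This slot is a scan if $\alpha_c=1$, and a unit of execution otherwise.
\item The \emph{body} stream executes what remains of the job.
\item The \emph{archive} stream has zero input as far as ReserveWork is concerned. Its VMs execute jobs left over from restarts, oldest first and without scanning.
\end{itemize}

Let $\hat n_c$ be the least $x\ge0$ such that every interval $H$ seen so far contains at most $x|H|+2b$ arrivals of class $c$. Let $\hat\lambda_c$ be the least $x\ge0$ such that every such $H$ contains at most $x|H|+b$ arrivals of class $c$ that have been scanned and found genuine. Both estimates are nondecreasing in time.

Define $\rho^\alpha\in\mathbb R_+^d$ as follows. Its entry coordinates are $\hat n_c$, and its archive coordinates are $0$. Its body coordinates are $(L_c-1)\hat n_c$ if $\alpha_c=0$, and $L_c\hat\lambda_c$ if $\alpha_c=1$. The coordinates of class $c$ sum to $\hat r_c(\alpha_c)$, where
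\[
\hat r_c(0)=L_c\hat n_c,\qquad \hat r_c(1)=\hat n_c+L_c\hat\lambda_c .
\]

Time is divided into \emph{phases}, in which $\alpha$ is fixed, and phases are divided into \emph{runs}. At the start of a run, all unfinished jobs from earlier slots move to the archives. ReserveWork is then restarted with $\ell^0$ equal to $\hat n_c$ on the entry streams and zero elsewhere.

\medskip\noindent\textbf{Algorithm 2: ScanWork$(b,\ep)$, slot $t$.}
\begin{enumerate}
\item Observe the arrivals and update the estimates.
\item If $\rho^\alpha\notin(1-\ep)P$, reset every $\alpha_c$ to a minimizer of $\hat r_c$. If $\rho^\alpha$ is still outside $(1-\ep)P$, \emph{halt}. If it is now inside, start a new phase and a new run.
\item If more than $11B$ jobs of some class arrived in slots of the current run that this class has not yet replayed, the class \emph{overflows}. In that case start a new run.
\item Give the new jobs to the entry streams as unit tasks.
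\item For each class, take the oldest slot of the run before $t$ that the class has not replayed, if there is one. If all its arrivals in that slot have had their first slot of service, \emph{replay} that slot: give their remaining work to the body stream.
\item Perform one slot of ReserveWork.
\end{enumerate}

\subsection{Removing the parameters}

LearnWork orders the pairs $(i,k)$ of nonnegative integers by the key $2^{i+k}(k+1)^3$. In this order it executes ScanWork$(2^iM,2^{-4^k})$. When an execution halts, the next one starts in the same slot with fresh estimates, and older unfinished jobs move to the archives.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{th:main}
There is a polynomial $\Pi$ with the following property. On every cloud and every $(\lambda,\kappa,b)$-bounded input with slack $\ep\in(0,1/4]$, the backlog of LearnWork never exceeds
\[
\Pi(C,L)\,(b+M)\sqrt{\log(1/\ep)}\,\bigl(\log\log(1/\ep)\bigr)^3,
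\]
and every job is eventually completed or discarded. If the slack is zero, the same backlog bound holds in each slot $t\ge4$ with $1/\ep$ replaced by $t$.
\end{theorem}

The main step is the following guarantee for the first layer.

\begin{theorem}\label{th:streams}
Let $\beta\ge(d+L)M$. Suppose that some $\rho\in(1-\ep)P$ satisfies $\rho\ge\ell^0$ and $A_i(H)\le\rho_i|H|+\beta$ for every stream $i$ and every interval $H\subseteq[1,T]$. Then, up to slot $T$, ReserveWork has two properties.
\begin{enumerate}
\item[(i)] The total unfinished work in the streams is at most $B$.
\item[(ii)] In any $k$ consecutive slots, stream $i$ is allotted at least $k\nu_i-\beta$ VM-slots, where $\nu_i=\max\{\ell_i^0,\ \rho_i/F,\ \ep/(dF)\}$.
\end{enumerate}
\end{theorem}

The algorithm does not use $\rho$, so we may choose this vector in hindsight.

\subsection{Analysis of ReserveWork}

Assume the hypotheses of Theorem~\ref{th:streams}. We write $\ell(t),Z(t),s(t),e(t),z(t)$ for the values used in steps 1--4 of slot $t$, and $W(t)$ for the value at its end. The stream index is omitted when one stream is considered. Since $A(t)\le M+\beta\le2\beta$, every batch has size less than $4\beta$.

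\begin{lemma}\label{lem:reserve}
We always have $\ell\le\rho$. The batches of one stream that are cut during an interval $H$ have total size at most $\sum_{t\in H}(\rho-\ell(t))+3\beta$.
\end{lemma}

\begin{proof}
Let $q(0)=0$ and $q(t)=(q(t-1)+A(t)-\rho)^+$. The hypothesis on $A$ gives $0\le q\le\beta$. Consider $h=(X-q)^+$. While $\ell\le\rho$, updating $X$ in step 2 together with $q$ increases $h$ by at most $\rho-\ell$. A cut decreases $h$ by exactly the batch size, because it leaves $X=\beta\ge q$.

At the start and after each cut, $h\le\beta$. Just before a cut, $h\ge2\beta$. A batch of span $\tau$ therefore satisfies $\tau(\rho-\ell)\ge\beta$, so the increase of $\ell$ preserves $\ell\le\rho$. The second claim follows because $0\le h<3\beta$ at the end of every slot.
\end{proof}

Let $M_i=\max\{y_i:y\in P\}$, so $1\le M_i\le M$, and define
\[
\delta_i(t)=\rho_i+\ep M_i/d-\ell_i(t).
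\]
Since $(M_1,\dots,M_d)/d\in P$, we have $\delta(t)\in Z(t)$. Hence
\begin{equation}\label{eq:delta}
\ep M_i/d\le\delta_i(t)\le s_i(t)\le M_i .
\end{equation}
Both $\delta_i$ and $s_i$ are nonincreasing. By Lemma~\ref{lem:reserve}, a batch of span $\tau$ cut in slot $u$ satisfies $\beta/\tau\le\delta_i(u)$.

Call a released batch \emph{active} in the slots in which its installments are due.

\begin{lemma}\label{lem:active}
Take any nonempty set of batches of one stream that are active in the same slot. Let their spans, from newest to oldest, be $\tau_1,\dots,\tau_n$. Their installments in that slot sum to at most $12\beta/\tau_1$, and their sizes sum to at most $12\beta\log F$.
\end{lemma}

\begin{proof}
Let the slot be $t$ and the cutting times be $u_1>\dots>u_n$. The spans of the first $k-1$ batches occupy disjoint intervals between $u_k$ and $t$, while $t-u_k\le\tau_k$. Thus $\tau_k>\tau_1+\dots+\tau_{k-1}$, which gives $\tau_k\ge2^{k-2}\tau_1$ for $k\ge2$. It follows that $\sum_k1/\tau_k\le3/\tau_1$. This proves the first claim.

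The oldest batch was released, so $Y$ stayed positive throughout its span. Since $Y<4\beta$ at all times, $\tau_ns(u_n)/F<4\beta$. Also $\beta/\tau_1\le s(u_1)\le s(u_n)$. Therefore $\tau_n/\tau_1<4F$, and $n\le\log F+4\le3\log F$. This proves the second claim.
\end{proof}

The number of batches can be very large. However, most are released so slowly that they fit within the capacity $\delta$. A released batch of span $\tau$, cut in slot $u$, is \emph{safe} if $\delta(t)\ge48\beta/\tau$ for all $t\le\min\{u+\tau,T\}$. Otherwise it is \emph{unsafe}.

\begin{lemma}\label{lem:safe}
In each stream, safe batches contribute at most $\gamma\delta(t)/2$ to $e(t)$ for every $t\le T$. The unsafe batches have total size at most $2000\beta\Lambda$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:active} to the safe batches active in slot $t$. They contribute at most $12\beta/\tau_1\le\delta(t)/4\le\gamma\delta(t)/2$.

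Now consider the unsafe batches with spans in $[2^k,2^{k+1})$, if there are any. Let $t^*$ be the first slot with $\delta(t^*)<48\beta/2^k$. Each of these batches has $u+\tau\ge t^*$, and their cutting times are at least $2^k$ apart. Hence at most two are cut before $t^*$. Each of the others raises $\ell$ by more than $\beta/2^{k+1}$. The total increase from $t^*$ onwards is at most $\delta(t^*)$, so there are at most $96$ of them.

By~\eqref{eq:delta}, every unsafe span lies between $\beta/M_i$ and $48\beta d/(\ep M_i)$. This range meets at most $\Lambda+7\le4.5\Lambda$ dyadic intervals. The total size is thus at most $98\cdot4\beta\cdot4.5\Lambda\le2000\beta\Lambda$.
\end{proof}

The next lemma charges the growth of $\|W\|_2^2$ to the unsafe batches. This is where the square root arises. The argument is a discrete form of the one behind Riesz's rising sun lemma.

\begin{lemma}\label{lem:W}
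$\sum_iW_i(T)\le4100\,d\beta\sqrt{\Lambda\log F}$.
\end{lemma}

\begin{proof}
For one stream, define backwards in time
\[
g(T+1)=0,\qquad g(t)=\bigl(g(t+1)+e(t)-\gamma\delta(t)\bigr)^+,
\]
and let $\mathcal G=\{t:g(t)>0\}$. If $t\in\mathcal G$ and $H$ is the longest interval in $\mathcal G$ that starts at $t$, then
\begin{equation}\label{eq:g}
0<g(t)=e(H)-\gamma\delta(H).
\end{equation}
Summing over the maximal intervals of $\mathcal G$ gives $\gamma\delta(\mathcal G)\le e(\mathcal G)$. Lemma~\ref{lem:safe} gives $e(\mathcal G)\le\gamma\delta(\mathcal G)/2+2000\beta\Lambda$. Hence
\begin{equation}\label{eq:mass}
e(\mathcal G)\le4000\beta\Lambda,\qquad \delta(\mathcal G)\le8000\beta\Lambda .
\end{equation}
Every installment due in $H$ comes from a batch that is active in the first slot of $H$ or is cut during $H$. By Lemmas~\ref{lem:reserve} and~\ref{lem:active}, $e(H)\le12\beta\log F+\delta(H)+3\beta$. Since $1-\gamma=1/(2\Lambda)$, equations~\eqref{eq:g} and~\eqref{eq:mass} yield
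\begin{equation}\label{eq:gmax}
g(t)\le12\beta\log F+3\beta+4000\beta\le2100\beta\log F .
\end{equation}

We now consider all streams together. The set $\gamma Z(t)$ is closed downwards, so the projection in step 3 satisfies $0\le z(t)\le W(t-1)+e(t)$. Thus $W(t)\ge0$ and $W(t)-W(t-1)\le e(t)$. Optimality of the projection gives $W(t)\cdot z(t)\ge W(t)\cdot\gamma\delta(t)$. Therefore
\[
\tfrac12\|W(t)\|_2^2-\tfrac12\|W(t-1)\|_2^2
\le W(t)\cdot\bigl(e(t)-z(t)\bigr)
\le W(t)\cdot\bigl(g(t)-g(t+1)\bigr).
\]
Summing by parts and using~\eqref{eq:mass} and~\eqref{eq:gmax},
\[
\tfrac12\|W(T)\|_2^2\le\sum_tg(t)\cdot\bigl(W(t)-W(t-1)\bigr)\le\sum_tg(t)\cdot e(t)\le d\cdot2100\beta\log F\cdot4000\beta\Lambda .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:round}
Any sequence $\mu(t)\in P$ can be rounded online to feasible integer allocations $x(t)$ such that $x_i(H)\ge\mu_i(H)-dM$ for every interval $H$ and stream $i$.
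\end{lemma}

\begin{proof}
The set $P$ is the convex hull of the feasible integer allocations. Indeed, given $y\in P$, choose a random configuration whose mean is the vector of sums of $y$ by type. Give all VMs of each type to one of its streams, chosen with probability proportional to $y_i$. The resulting allocation has mean $y$.

Maintain a deficit $p\in dP$, initially zero. By Carath\'eodory's theorem, $p+\mu(t)\in(d+1)P$ is a nonnegative combination of $d+1$ allocations whose coefficients sum to $d+1$. Let $x(t)$ be one with coefficient at least $1$. The new deficit $p+\mu(t)-x(t)$ lies in $dP\subseteq[0,dM]^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:streams}]
We have $s/d\in Z$, so $s/F\in(1-\gamma)Z$ and $\mu\in P$. By~\eqref{eq:delta}, $\ell_i+s_i\ge\rho_i$ and $s_i\ge\ep/d$. Hence $\mu_i\ge\nu_i$, and Lemma~\ref{lem:round} gives (ii).

It suffices to prove (i) at time $T$, since the hypotheses also hold for shorter horizons. Let $V_i(t)$ be the sum of $X_i,Y_i,W_i$ and the outstanding installments of stream $i$ at the end of slot $t$. Then $V_i\ge0$ and $V_i(t)-V_i(t-1)\ge A_i(t)-\mu_i(t)$.

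Let $u\le T$ be the last slot in which stream $i$ had fewer jobs than VMs, with $u=0$ if there is none. At the end of slot $u$ it held at most $ML$ work, and afterwards it used all its VMs. Its work at time $T$ is therefore at most
\[
ML+A_i((u,T])-\mu_i((u,T])+dM\le\beta+V_i(T)\le8\beta+12\beta\log F+W_i(T).
\]
Sum over $i$, and use Lemma~\ref{lem:W} and $\log F\le2\Lambda$.
\end{proof}

\subsection{Analysis of ScanWork and LearnWork}

The next lemma holds even when the parameters of ScanWork are wrong.

\begin{lemma}\label{lem:scan}
On any input, until ScanWork$(b,\ep)$ halts, it uses at most $(C+1)(1+C\log F)$ runs. The backlog of the jobs that arrived during its execution is
$O\bigl(C^4L\beta\sqrt\Lambda\,(\log F)^{3/2}\bigr)$.
\end{lemma}

\begin{proof}
Fix a slot $T$ that the procedure completes without halting.

\emph{Phases.} Let $r_c^*=\min\{\hat r_c(0),\hat r_c(1)\}$, evaluated at $T$. The sums of these numbers by type lie in $(1-\ep)\co(\cS)$. So when a phase is terminated in a slot $t\le T$, some class has $\hat r_c(\alpha_c)>r_c^*$. Charge the termination to this class. By monotonicity, that estimate stays above $r_c^*$, while the estimate for the other option is at most $r_c^*$ up to $T$. Every reset from $t$ to $T$ thus selects the other option, and the class is not charged again. There are at most $C+1$ phases.

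\emph{Applying Theorem~\ref{th:streams}.} Fix a phase, and let $\rho\in(1-\ep)P$ be the value of $\rho^\alpha$ in its last slot up to $T$. Write $\rho_c$ for the entry coordinate of class $c$. In $k$ slots of a run, the entry stream receives at most $\rho_ck+2b$ work. The body stream receives the remainders of the jobs from at most $k$ consecutive arrival slots. Their work is at most $(L_c-1)(\hat n_ck+2b)$ if $\alpha_c=0$. It is at most $L_c(\hat\lambda_ck+b)$ if $\alpha_c=1$, because these jobs have already been scanned. Here both estimates are evaluated at the same time as $\rho$. Hence Theorem~\ref{th:streams} applies with this $\rho$ to every run of the phase.

\emph{Runs.} Suppose a run starts in slot $t_0$ and is terminated by an overflow of class $c$ in slot $t$. Put $\nu=\max\{\hat n_c(t_0),\rho_c/F\}$. More than $2b$ jobs of the class have arrived, so $0<\nu\le M\le B$.

The entry stream holds at most $B$ tasks at the end of any slot of the run. It is allotted at least $B$ VM-slots in any $D=\lceil2B/\nu\rceil$ consecutive slots of the run. So, as long as the run continues, the arrivals of slot $u$ receive their first service by slot $u+D$. By induction on $u$, slot $u$ is then replayed by slot $u+D+1$. At time $t$, at most $D+2\le5B/\nu$ consecutive slots are unreplayed. Consequently
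\[
11B<\hat n_c(t)\cdot5B/\nu+2b,\qquad\text{and so}\qquad \hat n_c(t)>2\nu .
\]
At the $k$th overflow of class $c$ in the phase, we therefore have $2^k\rho_c/F<\hat n_c\le\rho_c$. A phase has at most $1+C\log F$ runs.

\emph{Backlog.} At the end of a slot, at most $11B$ jobs of each class await replay. This includes the first slot of a run, in which at most $M+2b\le B$ arrive. The body streams hold at most $B$ jobs. Each run thus holds, or leaves to the archives, at most $12CB$ jobs. Multiplying by $L$ and by the number of runs gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $2^iM\ge b$ and $2^{-4^k}\le\ep$, then $\hat n_c\le\lambda_c+\kappa_c$ and $\hat\lambda_c\le\lambda_c$. The execution with guess $(i,k)$ then never halts. Some such pair has key
\[
K=O\bigl((1+b/M)\sqrt{\log(1/\ep)}\,(\log\log(1/\ep))^3\bigr).
\]
By Lemma~\ref{lem:scan}, a guess $(i,k)$ contributes at most $\Pi_0M2^{i+k}(k+1)^{3/2}$ to the backlog, where $\Pi_0$ is polynomial in $C$ and $L$. Summing first over $i$, the guesses with key at most $K$ contribute at most
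\[
2\Pi_0MK\sum_{k\ge0}(k+1)^{-3/2}=O(\Pi_0MK).
\]
This is the claimed bound.

Only finitely many guesses and runs occur. In the last run, every stream, including each archive, is served at a positive rate by Theorem~\ref{th:streams}(ii). Service is oldest first, so every job leaves eventually.

If the slack is zero, then $\lambda_c,\kappa_c\le M$. The input truncated at slot $t$ is therefore $\bigl((1-\frac1t)\lambda,(1-\frac1t)\kappa,b+M\bigr)$-bounded and has slack $1/t$. Apply the bound just proved.
\end{proof}

For comparison, suppose the rates are known. Fix the optimal scanning vector, give class $c$ the constant rate $\min\{r_c(0),r_c(1)\}$, and round by Lemma~\ref{lem:round}. In any interval, the work arriving in a class exceeds its allotment by $O(Lb+CM)$. The backlog is then at most $b+M$ times a polynomial in $C$ and $L$, even at zero slack. The next section shows that this is impossible without the rates.

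\section{Lower Bounds on the Backlog}\label{sec:lower}

All inputs in this section consist of genuine unit jobs. Apart from the notation of Section~\ref{sec:model}, symbols are local to this section.

\begin{theorem}\label{th:lower}
In each of the following cases, for all sufficiently small $\ep$, there is a one-server cloud with $J$ types that has the following property for all sufficiently large $b\ge M$. For every randomized algorithm, even one that knows $b$ and $\ep$, some fixed input with burstiness $b$ and slack $\ep$ forces expected backlog at least $B^*$ in some slot.
\begin{enumerate}
\item[(a)] $J\ge\log\log(1/\ep)$ and
\[
B^*=c\,Jb\,\frac{\sqrt{\log(1/\ep)}}{(\log\log(1/\ep))^{3/2}},
\]
where $c>0$ is an absolute constant.
\item[(b)] $J\ge4$ is a fixed even number and
\[
B^*=c_J\,b\left(\frac{\log(1/\ep)}{\log\log(1/\ep)}\right)^{\frac12-\frac1J},
\]
where $c_J>0$ depends only on $J$.
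\end{enumerate}
\end{theorem}

The adversary reveals its rates one random sign at a time. In each round, a weighted sum of two \emph{primary} queues essentially cannot be reduced. The weights follow a random walk with steps $\pm1/K$, and each step is correlated with a burst. This adds order $b/K$ to the expected weighted sum in each of about $K^2$ rounds. The remaining, \emph{auxiliary}, types determine which weights are binding.

\subsection{A general construction}

Fix integers $K\ge96$, $R=K^2$, $\Gamma\ge2R$ and $\tau_0\ge2$. Put $\tau_r=\tau_0\Gamma^r$ and $T=\sum_{r=0}^{R-1}\tau_r$. For signs $\chi=(\chi_0,\dots,\chi_{R-1})\in\{\pm1\}^R$, define a walk by $\pi_0=\lfloor K/2\rfloor/K$ and $\pi_{r+1}=\pi_r+\chi_r/K$, frozen once it reaches $0$ or $1$.

Suppose that for each $r<R$ we have vectors $D_r\in\mathbb R^J$ and $\theta_r\in\mathbb R_+^J$ that depend only on $\chi_0,\dots,\chi_{r-1}$. Their first two, primary, coordinates are required to be
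\[
(1-\pi_r,\,-\pi_r)/\tau_r\qquad\text{and}\qquad(\pi_r,\,1-\pi_r),
\]
respectively. Let $y_r=\mathbf 1+\sum_{i<r}\chi_iD_i$ and $y=y_R$. Primes denote values for a second sign sequence $\chi'$. We call these data a \emph{trap} if the following conditions hold for all $\chi$ and $r$.
\begin{enumerate}
\item[(T1)] $\sum_i\|D_i\|_\infty\le1/2$, and $\theta_{r,j}\le1/R$ for $j>2$.
\item[(T2)] $\sum_{j>2}\theta_{r,j}\max_{\chi'}|y'_j-y_{r,j}|\le1/(R\tau_r)$, where $\chi'$ ranges over the sequences that agree with $\chi$ before index $r$.
\item[(T3)] $\theta_r\cdot(y'-y_r)\le0$ whenever $\chi'$ differs from $\chi$ before index $r$.
\end{enumerate}

\begin{lemma}\label{lem:trap}
Given a trap, $\ep\le1/T$ and an integer $q\ge1$, there is a one-server cloud with $qJ$ types that has the property in Theorem~\ref{th:lower} with $B^*=qbK/768$.
\end{lemma}

\begin{proof}
First let $q=1$. Put $h_r=\max_{\chi'}\theta_r\cdot y'$, with the maximum over all $\chi'$. The primary part of $\theta_r\cdot D'_i$ is $(\pi_r-\pi'_i)/\tau_i$. If $\chi'$ agrees with $\chi$ before $r$, this is zero for $i=r$, and its absolute values for $i>r$ sum to at most $1/(R\tau_r)$. Together with (T2) and (T3), this gives
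\begin{equation}\label{eq:h}
h_r\le\theta_r\cdot y_r+\frac2{R\tau_r}.
\end{equation}

\emph{The cloud.} Let $U=T+RJ$. For each $r$ and each history of $r$ signs, the server has a resource with demand vector $\theta_r$ and capacity $Uh_r$. Further resources impose $N_j\le2U$. Then $M\le2U$, and $\lfloor Uy\rfloor$ is a positive feasible configuration for every $\chi$. Let $b\ge8U$ and $V=\lfloor b/(8U)\rfloor$.

\emph{The input.} Choose $\chi$ uniformly at random. Put $v_r=\chi_r(1-\pi_r,-\pi_r,0,\dots,0)$ and $v_{-1}=0$. In the primary coordinates, let $x_r=y_r+v_{r-1}/\tau_r$. In an auxiliary coordinate $j$, let $x_{r,j}$ be the minimum of $y'_j$ over the $\chi'$ that agree with $\chi$ before $r$. Then $x_r\ge0$, and $x_r$ depends only on $\chi_0,\dots,\chi_{r-1}$.

Round $r$ lasts $V\tau_r$ slots, during which jobs arrive at the rates $Ux_r$. Cumulative arrivals are rounded down to integers. Nothing arrives after round $R-1$.

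We check that this input is admissible. In the auxiliary coordinates, $x_r\le y$. In the primary coordinates,
\[
\tau_r(x_r-y)=v_{r-1}-v_r-\tau_r\sum_{i>r}\chi_iD_i .
\]
The partial sums over $r$ have absolute value at most $1+R/(\Gamma-1)\le2$. So in any interval, the arrivals of a type exceed those at the constant rate $Uy$ by at most $4UV+1$. Replacing $Uy$ by $\lambda=(1-\ep)\lfloor Uy\rfloor$ adds at most $VT(1+2\ep U)\le3UV$. The input is therefore $(\lambda,0,b)$-bounded and has slack $\ep$.

\emph{The backlog.} Let $Q_r$ be the queue vector at the end of round $r$, with $Q_{-1}=0$. Every feasible $N$ satisfies $\theta_r\cdot N\le Uh_r$. By~\eqref{eq:h} and (T2),
\begin{equation}\label{eq:drift}
\theta_r\cdot Q_r\ge\theta_r\cdot Q_{r-1}+UV\bigl(\theta_r\cdot v_{r-1}-3/R\bigr)-J,
\end{equation}
where the last term covers rounding. For $r\ge1$,
\[
\theta_r\cdot v_{r-1}=\chi_{r-1}(\pi_r-\pi_{r-1})=K(\pi_r-\pi_{r-1})^2 .
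\]
The expected time for the walk to reach $\{0,1\}$ is at most $K^2/4$. By Markov's inequality, $\pi_{R-1}\in\{0,1\}$ with probability at least $3/4$. Since $\pi$ is a martingale and $\pi_0\in[1/3,1/2]$,
\[
\sum_{r<R}\E[\theta_r\cdot v_{r-1}]=K\,\E(\pi_{R-1}-\pi_0)^2\ge K/12 .
\]

Let $\bar B=\max_r\E\|Q_r\|_1$, and let $\phi_r$ be the expected primary part of $\theta_r\cdot Q_r$, with $\phi_{-1}=0$. By (T1), $\E[\theta_r\cdot Q_r]\le\phi_r+\bar B/R$. The sign $\chi_{r-1}$ is independent of everything that happens up to the end of round $r-1$. Hence $\E[\theta_r\cdot Q_{r-1}]\ge\phi_{r-1}$. Take expectations in~\eqref{eq:drift} and sum over $r$. Using $\phi_{R-1}\le\bar B$ and $RJ\le UV$, we get
\[
2\bar B\ge UV(K/12-4)\ge UVK/24 .
\]
Since $UV\ge b/16$, we have $\bar B\ge bK/768$. Some fixed $\chi$ attains at least this average.

For general $q$, take $q$ disjoint copies of the types and resources, all driven by the same signs. Adding~\eqref{eq:drift} over the copies multiplies the final bound by $q$.
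\end{proof}

\subsection{Two traps}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $K=2^k-1$, $\Gamma=2kR$ and $\tau_0=4R$. Use $2k$ auxiliary coordinates $(l,0)$ and $(l,1)$, for $0\le l<k$. Write $K\pi_r=\sum_lu_l2^l$ in binary, and set
\[
\theta_{r,(l,u_l)}=\frac1R,\qquad D_{r,(l,1-u_l)}=\frac{R\,2^l(2u_l-1)}{K\tau_r}.
\]
All other auxiliary entries are zero. If $u'_l$ are the binary digits of $K\pi'_i$, then
\[
\tau_i\,\theta_r\cdot D'_i=\pi_r-\pi'_i+\sum_l2^l(u'_l-u_l)/K=0 .
\]
This holds for all $r,i,\chi,\chi'$, which proves (T3). The bound $\|D_r\|_\infty\le R/\tau_r$ gives (T1). The auxiliary supports of $\theta_r$ and $D_r$ are disjoint, so the left side of (T2) is at most $k\sum_{i>r}1/\tau_i\le1/(R\tau_r)$.

This trap has $2k+2$ coordinates and $\log T=\Theta(K^2\log K)$. Take the largest $k$ with $T\le1/\ep$. Then $K=\Theta\bigl(\sqrt{\log(1/\ep)/\log\log(1/\ep)}\bigr)$, and $2k+2\le\log\log(1/\ep)$ for small $\ep$. Apply Lemma~\ref{lem:trap} with $q=\lfloor J/(2k+2)\rfloor$, and leave any further types unused.
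\end{proof}

With a fixed number of types, we arrange the auxiliary coordinates in $m$ levels, each of which records the signs within a block of rounds. The resulting cost of order $R^{1+1/m}$ resembles the trade-off in the multilevel data structures of Bentley and Saxe~\cite{BS}.

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Write $J=2m+2$ and put
\[
n=\lceil R^{1/m}\rceil,\qquad \Gamma=144mR,\qquad \bar G=\Gamma^{4^mnR},\qquad \tau_0=4\bar G .
\]
For each level $p=1,\dots,m$, divide the indices $0,1,2,\dots$ into consecutive blocks of length $n^p$. Define
\[
\sigma_r^p=2+\sum_i\chi_i4^{-(i\bmod n^p)},\qquad f_p(r)=n^p\lfloor r/n^{p-1}\rfloor,\qquad G_r^p=\Gamma^{4^pf_p(r)},
\]
where the sum runs over the $i<r$ in the level-$p$ block of $r$. Then $0\le\sigma_r^p\le4$ and $1\le G_r^p\le\bar G$. Level $p$ has two auxiliary coordinates, in which
\[
\theta_r=\frac{G_r^p}{4R\bar G}\,(\sigma_r^p,\,1),\qquad D_r=\frac{\bar G}{8mG_r^p\tau_r}\,(1,\,-\sigma_r^p).
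\]
Condition (T1) holds because $\|D_r\|_\infty\le\bar G/\tau_r$.

Fix $r$, and put $w_l^p=G_r^p/(32mRG_l^p\tau_l)$. Then $w_{l+1}^p\le w_l^p/\Gamma$, and level $p$ contributes $w_l^p(\sigma_r^p-\sigma_l^p)$ to $\theta_r\cdot D_l$. Its contribution to the left side of (T2) is at most $8\sum_{l\ge r}w_l^p\le1/(2mR\tau_r)$. This proves (T2).

For (T3), let $i<r$ be the first index at which $\chi'$ and $\chi$ differ. Omitting the superscript $p$, the contribution of level $p$ to $\theta_r\cdot(y'-y_r)$ is
\begin{equation}\label{eq:level}
-2\chi_iw_i(\sigma_r-\sigma_i)+\sum_{l>i}\chi'_lw_l(\sigma_r-\sigma'_l)-\sum_{i<l<r}\chi_lw_l(\sigma_r-\sigma_l).
\end{equation}
This is always at most $16w_i$. Similarly, the primary coordinates contribute at most $4/\tau_i$.

Call a level \emph{good} if $i$ and $r$ lie in the same block of that level. For a good level, put $\omega=4^{-(i\bmod n^p)}$. Then $\chi_i(\sigma_r-\sigma_i)\ge2\omega/3$. For $l>i$ in the same block, both $\sigma_l$ and $\sigma'_l$ are within $4\omega$ of $\sigma_r$. For $l$ in a later block, $f_p(l)\ge f_p(i)+n^p$, so $w_l\le\omega w_i\Gamma^{i-l}$. In both cases, each term of index $l$ has absolute value at most $4\omega w_i\Gamma^{i-l}$. For a good level, \eqref{eq:level} is thus at most
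\[
-\frac43\omega w_i+\frac{8\omega w_i}{\Gamma-1}\le-4^{-n^p}w_i .
\]

Level $m$ is good, because $R\le n^m$. Let $p$ be the lowest good level. All higher levels are good, so they contribute at most zero. By the choice of $p$, we have $\lfloor i/n^{p-1}\rfloor<\lfloor r/n^{p-1}\rfloor$, and hence $\Delta:=f_p(r)-f_p(i)\ge n^p$.

For $p'<p$ and every index $l$, we have $f_p(l)\le f_{p'}(l)<f_p(l)+n^p$. Thus $f_{p'}(r)-f_{p'}(i)\le2\Delta$. With $Y=\Gamma^{4^p\Delta/2}$, it follows that $G_r^p/G_i^p=Y^2$ and $G_r^{p'}/G_i^{p'}\le Y$. Altogether,
\[
32mR\tau_i\ \theta_r\cdot(y'-y_r)\le-4^{-n^p}Y^2+16mY+128mR\le0,
\]
because $Y\ge\Gamma^{2n^p}$ implies $4^{-n^p}Y\ge\Gamma=144mR$. This proves (T3).

For fixed $m$, we have $\log T=O(K^{2+2/m}\log K)$. We can therefore ensure $T\le1/\ep$ with $K$ of order $\bigl(\log(1/\ep)/\log\log(1/\ep)\bigr)^{m/(2m+2)}$. Since $m/(2m+2)=1/2-1/J$, Lemma~\ref{lem:trap} with $q=1$ completes the proof.
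\end{proof}

\subsection{Comparison with RobustMaxWork}

On genuine unit jobs, RobustMaxWork with its optimal scanning vector scans nothing. After the arrivals of a slot, it chooses $N\in\cS$ to maximize $Q\cdot N$, where $Q$ is the queue vector. This is MaxWeight.

\begin{theorem}\label{th:mw}
For every even $k\ge2$, there is a cloud with two types and an input with burstiness $b=M$ and slack $\ep=1/(4k+4)$ on which RobustMaxWork reaches backlog at least $b/(6\ep)$.
\end{theorem}

\begin{proof}
Use two resources with demand vectors $(k+1,k)$ and $(k,k+1)$, each of capacity $k(k+1)(2k+1)$. The nonzero vertices of $\co(\cS)$ are $(M,0)$, $(0,M)$ and $(k^2+k,k^2+k)$, where $M=2k^2+k$. The configuration $(M,0)$ is the unique maximizer when $k(Q_1-Q_2)>Q_2$, and symmetrically for $(0,M)$.

Inject $M+k/2$ jobs of type 1 in odd slots and the same number of type 2 in even slots. Each type has rate $k^2+3k/4=(1-\ep)(k^2+k)$ and burstiness at most $M$.

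Suppose both queues equal $x$ before an odd slot, and $x+k/2<kM$. The algorithm chooses $(M,0)$ and then $(0,M)$, after which both queues equal $x+k/2$. The backlog therefore reaches at least $2kM-k\ge kM\ge b/(6\ep)$.
\end{proof}

\section{Conclusions, Extensions and Open Problems}\label{sec:concl}

For leaky-bucket traffic, the worst-case cost of not knowing the rates grows as $(\log\frac1\ep)^{1/2\pm o(1)}$. Having to discover malicious jobs by scanning does not change this exponent.

\subsection{Other switched systems}

The upper bounds use no structure of $\cS$ beyond that stated in Section~\ref{sec:model}. They therefore apply to single-hop systems with a fixed set of schedules, such as input-queued switches and wireless networks with a conflict graph. In both examples $M=1$. Each slot requires solving convex programs over $\co(\cS)$, and we make no claim about running time for general $\cS$.

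\subsection{Remaining gaps}

For a fixed even $J\ge4$, the optimal exponent lies between $1/2-1/J$ and $1/2$. Its exact value is open. Our lower bounds use many kinds of resources, so a better bound may hold for a server with only a few. The polynomial in Theorem~\ref{th:main} and the powers of $\log\log(1/\ep)$ have not been optimized.

\subsection{Other models}

The analysis relies on a central scheduler, free preemption, error-free scans, and bounded bursts in both kinds of traffic. It would be useful to know which of these assumptions can be weakened while keeping the backlog polylogarithmic in $1/\ep$. The decentralized setting of~\cite{AGKW}, in which a job is assigned to a server on arrival, is a natural next case.

\begin{thebibliography}{99}

\bibitem{AGKW} M.~Abdulazeez, P.~Garncarek, D.~R. Kowalski and P.~W.~H. Wong. Lightweight robust framework for workload scheduling in clouds. arXiv:1705.02671, 2017.

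\bibitem{BMS} A.~Bar-Noy, Y.~Mansour and B.~Schieber. Competitive dynamic bandwidth allocation. In \emph{Proc.\ PODC}, 1998.

\bibitem{BS} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J.\ Algorithms}, 1980.

\bibitem{BKRSW} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~P. Williamson. Adversarial queuing theory. \emph{J.\ ACM}, 2001.

\bibitem{CCH} C.-S. Chang, W.-J. Chen and H.-Y. Huang. Birkhoff--von Neumann input buffered crossbar switches. In \emph{Proc.\ INFOCOM}, 2000.

\bibitem{Chrobak} M.~Chrobak, J.~Csirik, C.~Imreh, J.~Noga, J.~Sgall and G.~J. Woeginger. The buffer minimization problem for multiprocessor scheduling with conflicts. In \emph{Proc.\ ICALP}, 2001.

\bibitem{Cruz} R.~L. Cruz. A calculus for network delay, part I: Network elements in isolation. \emph{IEEE Trans.\ Inform.\ Theory}, 1991.

\bibitem{DEMM} C.~D\"urr, T.~Erlebach, N.~Megow and J.~Mei{\ss}ner. An adversarial model for scheduling with testing. \emph{Algorithmica}, 2020.

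\bibitem{LJA} S.~Lim, K.~Jung and M.~Andrews. Stability of the Max-Weight protocol in adversarial wireless networks. \emph{IEEE/ACM Trans.\ Networking}, 2014.

\bibitem{LTX} Y.~Liu, V.~Y.~F. Tan and Y.~Xu. Finite-time minimax bounds and an optimal Lyapunov policy in queueing control. arXiv:2506.18278, 2025.

\bibitem{MSY} S.~T. Maguluri, R.~Srikant and L.~Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. In \emph{Proc.\ INFOCOM}, 2012.

\bibitem{MX} L.~Massouli\'e and K.~Xu. On the capacity of information processing systems. arXiv:1603.00544, 2016.

\bibitem{Neely} M.~J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

\bibitem{RateLearning} P.~Promponas et al. Throughput-optimal scheduling via rate learning. arXiv:2409.09198, 2024.

\bibitem{Rozhon} V.~Rozho\v{n}. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.

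\bibitem{STG} A.~Sharifnassab, J.~N. Tsitsiklis and S.~J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans.\ Automat.\ Control}, 1992.

\end{thebibliography}

\end{document}
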